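# Simultaneous Distribution Regression: Efficient Blind Separation of Stationary Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression aims to estimate regression coefficients as accurately as if the error distribution were known. We pursue this aim in a system of simultaneous regressions whose errors are mutually independent stationary ergodic processes of unknown law. This is the model of blind source separation. We impose no mixing condition, no time series model and no moment beyond the second. The spectral densities may be unbounded. We show that one estimator is nevertheless $\sqrt n$-consistent for every identifiable system in which the spectral densities are bounded away from zero or the Fisher informations are finite. A second estimator attains the information bound on the same class, for a fixed bounded loss. Under a mild Parseval identity, the model is locally asymptotically normal and the second estimator is fully efficient: nothing would be gained by knowing the law of every error process up to scale. The main difficulty is to choose among estimating equations when sample averages may converge arbitrarily slowly. We resolve it by clipping Fourier transforms and by shifting the residual series against each other on a randomly chosen scale.

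*MSC2020 subject classifications*: Primary 62G20; secondary 62J05, 62M10, 62H25.

## 1 Introduction

Linear regressions are usually fitted without knowledge of the error law. Chen, Ma and Zhou (2017) considered the model
$$Y_i=\nu+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent and identically distributed (i.i.d.) observations and errors independent of the predictors. Their *distribution regression* learns the error density from the residuals, in order to match the maximum likelihood estimator that knows this density. The possibility of such adaptation goes back to Stone (1975) and Bickel (1982), and Compton and Schramm (2026) give recent finite-sample results. For time series, adaptation has been established when the dependence follows a model driven by i.i.d. innovations (Steigerwald, 1992; Drost, Klaassen and Werker, 1997).

In observational series the predictor is often as irregular as the error, and it may react to the response. We therefore study the system
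$$Y_t=B_0Y_t+\varepsilon_t,\qquad Y_t\in\mathbb R^p,\quad p\ge2,\tag{1.2}$$
where $B_0$ has zero diagonal. The error processes $\varepsilon^1,\dots,\varepsilon^p$ are stationary and mutually independent, and their laws are unknown. With $A=(I-B_0)^{-1}$ the model reads $Y_t=A\varepsilon_t$. This is blind source separation, or independent component analysis (Comon, 1994), and we also call the errors *sources*.

For i.i.d. sources, Amari and Cardoso (1997) found the semiparametric information bound, and Chen and Bickel (2006) attained it under smoothness and tail conditions. For dependent sources, Pham and Garat (1997) developed quasi-likelihood methods, Amari (2000) described estimating functions, and Pham (2002) proposed minimizing the sum of the entropy rates. The algebraic form of the Cramér–Rao bound and the condition for identifiability are well known in this literature; see Adalı, Anderson and Fu (2014). To our knowledge, no estimator was known to attain the bound, or even the rate $n^{-1/2}$, for general stationary sources.

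We prove that both can be attained. The rate is already unexpected, because the ergodic theorem has no rate. Even for Gaussian sources with long memory, sample covariances between sources can be of larger order than $n^{-1/2}$. In (1.2) there is no well-behaved predictor to supply the missing cancellation.

We keep the principle of distribution regression but replace the kernel likelihood by two devices. The first deletes the large values of the Fourier transform of a trial score. The resulting estimating equation has a $\sqrt n$ bound under stationarity alone. The second chooses among many such equations by shifting the residual series against each other. Shifts have been used to test independence (Lotwick and Silverman, 1982; Harris, 2020). We show that they also justify a data-driven *selection*, provided that the range of the shifts is drawn at random. This rests on a square function inequality of Jones, Ostrovskii and Rosenblatt (1996). Our central limit theorem uses Stein's method, as does that of Comets and Janžura (1998) for conditionally centred fields.

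The results concern what is statistically possible. They are asymptotic for each fixed law, and we do not offer the estimators as practical algorithms.

Section 2 constructs the $\sqrt n$-consistent estimator. Section 3 gives the information bound and the efficient estimator. Section 4 contains examples. All proofs of the theorems are in the Appendix.

## 2 Distribution Regression for a System

Let $\mathbb B$ be the Euclidean space of $p\times p$ matrices with zero diagonal. Finite-dimensional norms are written $|\cdot|$. To avoid edge corrections we index the observations by the integers in $\mathcal O=[-2\sqrt n,\,n+2\sqrt n]$, so the sample size is $n(1+o(1))$.

An *array* is a finitely supported sequence in $\mathbb R^p$. Whenever $Y$ or $\varepsilon$ is used as an array, it is set to zero outside $\mathcal O$. The residual array is $x(B)=(I-B)Y$. Integrals and convolutions over frequency refer to the uniform probability on the circle. For a finitely supported sequence $z$, put
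$$\mathcal Fz(\omega)=n^{-1/2}\sum_tz_te^{-it\omega},\qquad \|z\|^2=n^{-1}\sum_t|z_t|^2 .$$
We also write $\|\cdot\|$ for the $L^2$ norm in frequency, so that $\|\mathcal Fz\|=\|z\|$.

Let $\mathcal C$ consist of the bounded $C^1$ functions, with bounded gradient, of finitely many coordinates of a real sequence. Write $\partial_r$ for the derivative in coordinate $r$, and $\phi_t(z)=\phi((z_{t+r})_r)$. For each $m$ choose a countable $C^1$-dense subset of $C_c^\infty(\mathbb R^{2m+1})$, read as functions of $z_{-m},\dots,z_m$. Let $\mathcal C_0$ be the union of these sets. Fix a smooth nonincreasing $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The clipping map is $\chi_M(w)=w\,\zeta(|w|/M)$, $w\in\mathbb C$.

A *scheme* consists of

- a taper $h(s)=\min\{1,ls,l(1-s)\}_+$, with an integer $l\ge2$;
- a level $M\in\{1,2,4,\dots\}$;
- for each pair $a\ne b$, a trial score $\phi=\phi_{ab}\in\mathcal C_0$ and a finite filter $c=c_{ab}$ with rational coefficients.

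It defines a $\mathbb B$-valued estimating function
$$G_{ab}(x)=\int\chi_M\big(\Phi(x^a)\big)\,\overline{Z(x^b)},\qquad T=\sqrt n\,G,\tag{2.1}$$
where
$$\Phi(z)=\mathcal F\big(1_{[1,n]}(t)\,\phi_t(z)\big),\qquad Z(z)=\mathcal F\big(h(t/n)\,(c*z)_t\big).$$
Without clipping, $G_{ab}(x)$ would be the sample moment $n^{-1}\sum_th(t/n)\phi_t(x^a)(c*x^b)_t$.

The *size* of a scheme is the largest of $l$, $M$, the lags it uses, the sums $\sum_r|c_r|$, and the supremum norms of the trial scores and their first two derivatives. List the schemes as $\lambda=1,2,\dots$, so that each occurs infinitely often and the $\lambda$th has size $O(\lambda)$. Only $\lambda\le\bar\lambda=\lceil\log\log n\rceil$ will be used. The Jacobian and the Newton step of scheme $\lambda$ are
$$D_\lambda(x,B)H=G_\lambda'(x)\{H(I-B)^{-1}x\}\quad(H\in\mathbb B),$$
$$\mathcal N_\lambda(B)=B+D_\lambda(x(B),B)^{-1}G_\lambda(x(B)).\tag{2.2}$$

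The accuracy of a linearization will be governed by an observable measure of concentration in time and frequency:
$$\delta_0(z)=n^{-1/2}\max_t|z_t|+n^{-1/2}\sup_\omega|\mathcal Fz|+\sup_\theta\big\|1_{\{|\omega-\theta|\le n^{-1/8}\}}\mathcal Fz\big\|,$$
$$\delta(x)=\frac1{\log n}+\sum_a\delta_0(x^a),\qquad K(x)=\log\{2+1/\delta(x)\}.$$
Let $T_{\lambda,M'}$ be $T_\lambda$ with its level replaced by $M'$. Let $\operatorname{cov}_n$ denote the sample covariance over $1\le t\le n$. Define
$$\Pi(x)=\max_{\lambda\le\bar\lambda}\ \sup_{M'=1,2,4,\dots}\frac{|T_{\lambda,M'}(x)|}{2^{\lambda}M'},\qquad
\Gamma(x)=\sum_{\lambda\le\bar\lambda}2^{-\lambda}\sum_{a\ne b}\big|\operatorname{cov}_n\{\phi_{ab,t}(x^a),\phi_{ba,t}(x^b)\}\big|,$$
where the trial scores in the inner sum are those of scheme $\lambda$. With $\Omega$ the parameter set, the first estimator is computed as follows.

- **Step 1.** Let $\check B$ minimize $\Gamma(x(B))$ over the $B\in\Omega$ with $\Pi(x(B))\le K(Y)$.
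- **Step 2.** Put $\tilde B=\mathcal N_\lambda(\check B)$ for the smallest $\lambda$ with $|D_\lambda(x(\check B),\check B)^{-1}|\le\lambda$.

Ties are broken measurably, and an undefined step returns $0$.

To state the conditions, we extend Huber's (1964) definition of Fisher information to processes:
$$J_a=\sup\big\{(E\,\partial_0\phi(\varepsilon^a))^2:\ \phi\in\mathcal C,\ E\phi(\varepsilon^a)^2\le1\big\}\in(0,\infty].$$

**Condition 1.** The process $(\varepsilon_t)$ is stationary and ergodic, and its component processes are independent. Each $\varepsilon^a$ has mean zero, finite positive variance and a spectral density $g_a$, normalized by $E\varepsilon^a_t\varepsilon^a_0=\int e^{it\omega}g_a$.

**Condition 2.** No two sources are Gaussian processes with proportional spectral densities. The matrix $B_0$ is interior to a compact set $\Omega\subset\mathbb B$ on which $I-B$ is invertible. For no other $B\in\Omega$ is $I-B$ obtained from $I-B_0$ by permuting and rescaling rows.

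**Condition 3.** For each $a\ne b$, either $J_a<\infty$ or $g_b$ is bounded away from zero.

**Remark 1.** The first sentence of Condition 2 is necessary for identifiability. The set $\Omega$ only labels the equations. One choice is $\{B:\max_a\sum_b|B_{ab}|\le\varrho\}$ with $\varrho<1$; see also Remark 4. If the spectral densities are bounded away from zero, Condition 3 holds whatever the distributions are. In particular the sources may be discrete.

**Theorem 1.** *Under Conditions 1–3, $\tilde B-B_0=O_P(n^{-1/2})$.*

Thus the parametric rate requires no quantitative control of the dependence.

## 3 Efficient Estimation

For $r\in\mathbb Z^p$, let $S^r$ shift each component separately: $(S^rx)^a_t=x^a_{t+r_a}$. The law of the errors is invariant under $S^r$, so shifted residuals can serve as new samples on which to try each scheme.

Fix an off-diagonal position $k$. With $D=D_\lambda(x,B)$ and $T=T_\lambda(x)$, define the *merit*
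$$f_\lambda(x,B)=\zeta\Big(\frac{|D^{-1}|+|T|}{\lambda}\Big)\exp\{-(D^{-1}T)_k^2\},\tag{3.1}$$
which is zero if $D$ is singular. The following steps are carried out for each $k$.

- **Step 3.** Draw $R$ uniformly from the powers of two in $[n^{1/4},n^{1/2}]$, and compute
$$\hat m_\lambda=R^{-p}\sum_{r\in\{1,\dots,R\}^p}f_\lambda\big(S^rx(\tilde B),\tilde B\big).$$
- **Step 4.** Draw $\hat\lambda\le\bar\lambda$ with probabilities proportional to $\exp\{K(x(\tilde B))\,\hat m_\lambda-\lambda\}$. Put $\hat B_k=\mathcal N_{\hat\lambda}(\tilde B)_k$.

We now describe the bound. If $J_a<\infty$, the Riesz theorem gives a unique stationary *score process* $\psi^a$, a function of $\varepsilon^a$, with $E(\psi_t^a)^2=J_a$ and
$$E\,\partial_t\phi(\varepsilon^a)=E\,\phi(\varepsilon^a)\psi^a_t\qquad(\phi\in\mathcal C).\tag{3.2}$$
It has mean zero. By Lemma 1 it always has a spectral density $j_a$. Put
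$$\kappa_{ab}=\int j_a\,g_b,\qquad \alpha_{ab}=1/\kappa_{ab},$$
with $\kappa_{ab}=\infty$ when $J_a=\infty$. The information operator on $\mathbb B$ is $(\mathcal IU)_{ab}=\kappa_{ab}U_{ab}+U_{ba}$. Its inverse acts on $(U_{ab},U_{ba})$ through the block
$$\frac1{1-\alpha_{ab}\alpha_{ba}}\begin{pmatrix}\alpha_{ab}&-\alpha_{ab}\alpha_{ba}\\-\alpha_{ab}\alpha_{ba}&\alpha_{ba}\end{pmatrix}.\tag{3.3}$$
Lemma 1 shows that $\alpha_{ab}\alpha_{ba}<1$. We take (3.3) as the definition of $\mathcal I^{-1}$ when some $\kappa_{ab}$ are infinite.

Let $\mathcal LH$ be the off-diagonal part of $HA$. This map is invertible on $\mathbb B$: if $HA=\Lambda$ is diagonal, then $H=\Lambda(I-B_0)$ has diagonal $\Lambda$, so $\Lambda=0$. Set
$$\Sigma=\mathcal L^{-1}\mathcal I^{-1}\mathcal L^{-\top}.$$

For $U\in\mathbb B$, let $P_{n,U}$ be the law of the sample when $Y_t=A\exp(U/\sqrt n)\varepsilon_t$. This is model (1.2) with errors $\Lambda_n\varepsilon_t$ and coefficient matrix $B_n$, where
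$$I-B_n=\Lambda_n\exp(-U/\sqrt n)(I-B_0).$$
Here $\Lambda_n=I+O(n^{-1/2})$ is the diagonal matrix that puts $B_n$ in $\mathbb B$. We have $\sqrt n(B_n-B_0)\to\mathcal L^{-1}U$. In this family the laws of the sources are known up to scale.

**Theorem 2.** *Under Conditions 1–3, for every $U\in\mathbb B$ and every position $k$,*
$$\liminf_{n\to\infty}E_{n,U}\exp\{-n(\hat B-B_n)_k^2\}\ \ge\ (1+2\Sigma_{kk})^{-1/2}.$$
*In particular, $(\hat B-B_0)_k=o_P(n^{-1/2})$ under $P_{n,0}$ if $\Sigma_{kk}=0$.*

The right side is $Ee^{-X^2}$ for $X\sim N(0,\Sigma_{kk})$. So for the loss $1-e^{-x^2}$ the estimator always does at least as well as the information bound. To obtain a limit law we need one more condition.

**Condition 4.** All $J_a$ and $\kappa_{ab}$ are finite, and $n^{-1}E(\sum_{t=1}^n\psi^a_t\varepsilon^b_t)^2\to\kappa_{ab}$ for $a\ne b$.

**Remark 2.** With $F_n$ the Fejér kernel, the convergence reads $\int j_a(F_n*g_b)\to\int j_ag_b$. This is Parseval's identity in the Cesàro sense. It holds if $j_a\in L^q$ and $g_b\in L^{q'}$ for conjugate exponents, and hence if either function is bounded. By dominated convergence it also holds if $\kappa_{ab}<\infty$ and $g_b\asymp|\omega|^{-2d}$ with $0\le d<1/2$.

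**Theorem 3.** *Assume Conditions 1, 2 and 4, and put $\Delta_{n,ab}=n^{-1/2}\sum_{t\in\mathcal O}\psi^a_t\varepsilon^b_t$. The following hold under $P_{n,0}$.*

*(a) Local asymptotic normality: $\Delta_n\xrightarrow{d}N(0,\mathcal I)$, and for every $U\in\mathbb B$,*
$$\log\frac{dP_{n,U}}{dP_{n,0}}=\langle U,\Delta_n\rangle-\tfrac12\langle U,\mathcal IU\rangle+o_P(1).$$

*(b) Efficiency:*
$$\sqrt n(\hat B-B_0)=\mathcal L^{-1}\mathcal I^{-1}\Delta_n+o_P(1)\xrightarrow{d}N(0,\Sigma).$$

By Le Cam's third lemma, $\hat B$ is regular. By the convolution and local asymptotic minimax theorems (Hájek, 1970, 1972), it could not be improved by knowing the law of each source up to scale.

**Remark 3.** The constant in Theorem 2 is sharp in the following sense even when Condition 4 fails. Add independent Gaussian white noise of variance $\theta$ to each source. By Lemma 1(c), the new score spectra are at most $\min(j_a,1/\theta)$, where $j_a=\infty$ if $J_a=\infty$. Condition 4 then holds, Condition 2 persists for small $\theta$, and the new $\kappa_{ab}$ is at most $\kappa_{ab}+\theta J_a$. By Theorem 3(a) and the minimax theorem, no estimator can exceed the bound of Theorem 2 by a fixed amount for all $U$ and all small $\theta$.

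**Remark 4.** Theorems 1 and 3(b) do not require $\Omega$ to be known. Minimize $\Gamma(WY)$ over the $W$ for which $WY$ has identity sample covariance. Order the rows to maximize the absolute product of the diagonal entries, and rescale them to the form $I-B$. The consistency argument for Theorem 1 shows that this estimate is consistent up to relabelling. Fix a locally finite family of closed balls, none containing two relabellings of one matrix, whose concentric half-balls cover $\{B:\det(I-B)\neq0\}$. Take as $\Omega$ a ball whose half-ball contains the estimate. With probability tending to one, the choice falls among finitely many balls, each valid for one labelling. Statements of the form $O_P$ or $o_P$ survive such a choice.

## 4 Examples and application

Conditions 1 and 2 are assumed throughout this section. The score spectra are obtained from Lemma 1(c).

**Example 1.** For i.i.d. sources with densities $f_a$ of Fisher information $I(f_a)$, we have $\kappa_{ab}=I(f_a)\operatorname{Var}(\varepsilon^b_0)$. Theorem 3 gives the classical efficient limit assuming only finite variance and finite information. If every source is uniform, centred exponential or discrete, Theorem 2 gives $\hat B-B_0=o_P(n^{-1/2})$.

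**Example 2.** Let $\varepsilon^a_t=\xi_t+v_t\eta_t$. Here $\eta$ is i.i.d. with density $f$ and $I(f)<\infty$, and $(\xi,v)$ is any stationary process independent of $\eta$ with $Ev_0^{-2}<\infty$. The white noise $-(f'/f)(\eta_t)/v_t$ satisfies (3.2), so $j_a\le I(f)Ev_0^{-2}$. If every source has this form, Condition 4 holds and $\hat B$ is efficient. This covers regime switching, stochastic volatility, and long-memory or chaotic signals observed in noise, with no model for $\xi$ or $v$.

**Example 3.** Let the sources be Gaussian with $g_a=|2\sin(\omega/2)|^{-2d_a}$ and distinct $d_a\in[0,1/2)$. Then $j_a=1/g_a$ is bounded, Theorem 3 applies, and
$$\kappa_{ab}\kappa_{ba}=\frac{\tan\pi(d_a-d_b)}{\pi(d_a-d_b)}.$$
When $d_a+d_b>1/2$, the sample covariance of $\varepsilon^a$ and $\varepsilon^b$ has order $n^{d_a+d_b-1}$. Every method that forces the residual series to be uncorrelated in the sample, as methods based on prewhitening do, then fails to be $\sqrt n$-consistent.

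**Example 4.** Consider the regression $Y^1_t=\beta Y^2_t+\varepsilon^1_t$ with possible feedback $Y^2_t=\gamma Y^1_t+\varepsilon^2_t$. Here $\mathcal LH=H/(1-\beta\gamma)$. Under Condition 4,
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N\Big(0,\ \frac{(1-\beta\gamma)^2}{\kappa_{12}-1/\kappa_{21}}\Big).$$
No instrument is needed, and neither series has to be modelled.

## Appendix section

We first prove seven lemmas. Constants $C$ do not depend on $n$. The symbol $C_\lambda$ denotes a bound of the form $C\lambda^C$ that is valid for the $\lambda$th scheme at every level. We write $\|X\|_2=(E|X|^2)^{1/2}$ and $\langle u,v\rangle=\int u\bar v$, and $\hat c$ is the transfer function of $c$. For a given scheme, $G_{M'}$ is its version at level $M'$, and $G_\infty$ is the unclipped version.

As a map of $\mathbb R^2$, $\chi_M$ has a derivative that is bounded by $C$, is Lipschitz with constant $C/M$, and equals the identity on $|w|\le M$. We have
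$$G'_{ab}(x)w=\big\langle\chi_M'(\Phi(x^a))\,\Phi'(x^a)w^a,\ Z(x^b)\big\rangle+\big\langle\chi_M(\Phi(x^a)),\ Z(w^b)\big\rangle.\tag{A.1}$$
Let $h_n(\omega)=\sum_th(t/n)e^{-it\omega}$. Two summations by parts give $|h_n|\le\min\{n,Cl/(n\omega^2)\}$, so $\int|h_n|\le C\sqrt l$. For a given source and $\phi\in\mathcal C$, put $m_\phi(\omega)=\sum_rE(\partial_r\phi)e^{-ir\omega}$.

**Lemma 1.** *Assume Condition 1.*

*(a) If $J_a<\infty$, then $\psi^a$ has a spectral density $j_a$, and $\int|m_\phi-j_a|\le J_a^{1/2}\|\phi-\psi^a_0\|_2$. The cross-spectral density of $\psi^a$ and $\varepsilon^a$ is $1$.*

*(b) Under Condition 2, $\kappa_{ab}>0$ and $\kappa_{ab}\kappa_{ba}>1$.*

*(c) Let $\xi$ be jointly stationary with $\varepsilon^a$, have spectral density $g_\xi$, and satisfy (3.2) in place of $\psi^a$. Then $J_a<\infty$, $\psi^a_t=E(\xi_t\mid\varepsilon^a)$ and $j_a\le g_\xi$.*

*Proof.* (a) By (3.2), the cross-spectral measure of $(\psi_t)$ and $(\phi_t)$ has density $m_\phi$. By the Cauchy–Schwarz inequality, it is within $J^{1/2}\|\phi-\psi_0\|_2$ of the spectral measure of $\psi$ in total variation. Since $\mathcal C$ is dense in $L^2$, the latter measure is absolutely continuous. Applying (3.2) to $N\tanh(\varepsilon_0/N)$ and letting $N\to\infty$ gives $E\psi_t\varepsilon_0=1_{\{t=0\}}$.

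(b) If $J_a<\infty$, positivity of the joint spectral matrix gives $j_ag_a\ge1$. Hence $j_a>0$ and $\kappa_{ab}>0$. It remains to consider finite $\kappa_{ab}$ and $\kappa_{ba}$. Then
$$\kappa_{ab}\kappa_{ba}\ge\Big(\int\sqrt{j_ag_aj_bg_b}\Big)^2\ge1.$$
Equality forces $j_ag_a=j_bg_b=1$ and $g_a\propto g_b$. If $jg=1$, filtering $\psi$ with transfer function $g$ gives $\varepsilon$, because the difference has variance $\int(g-2g+g^2j)=0$. Therefore
$$E\varepsilon_t\phi=\int e^{it\omega}g\,m_\phi=\sum_rE(\varepsilon_t\varepsilon_r)\,E\partial_r\phi .$$
For sines and cosines of linear forms, this is the differential equation of the Gaussian characteristic function. So equality contradicts Condition 2.

(c) The conditional expectation satisfies (3.2), and $\|\sum c_t\psi_t\|_2\le\|\sum c_t\xi_t\|_2$ for every finite filter $c$. ∎

**Lemma 2.** *The function $\delta_0$ is a translation-invariant seminorm, and $\delta_0(z)\le C\|z\|$ for sequences supported on $O(n)$ points. Under Condition 1, $\|\varepsilon\|=O_P(1)$ and $\delta(\varepsilon)\to0$ in probability.*

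*Proof.* Only the last assertion needs an argument. The first term of $\delta_0(\varepsilon^a)$ tends to zero because the variance is finite. The Fourier coefficients of $|\mathcal F\varepsilon^a|^2$ are sample autocovariances. So the measure with this density converges weakly, almost surely, to the spectral measure. That measure has no atoms, and hence the third term tends to zero.

Finally, $\mathcal F\varepsilon^a=V*\mathcal F\varepsilon^a$, where $V=\sum_{t\in\mathcal O}e^{-it\omega}$ satisfies $\|V\|\le C\sqrt n$ and $|V(\omega)|\le\pi/|\omega|$. Splitting the convolution at $|\omega|=n^{-1/8}$ bounds the second term by $C$ times the third, plus $Cn^{-3/8}\|\varepsilon\|$. ∎

From now on write $\delta=\delta(\varepsilon)$ and $\varepsilon'=\Lambda_n\varepsilon$. Under $P_{n,U}$ we have $\varepsilon'=x(B_n)$. Both $\delta(Y)$ and $\delta(\varepsilon')$ are within constant factors of $\delta$. Hence, for $K=K(Y)$ or $K=K(\varepsilon')$ and every $C$,
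$$K\to\infty\quad\text{and}\quad K^C\delta^{1/2}\to0\quad\text{in probability.}\tag{A.2}$$

**Lemma 3.** *Let $m$ be the largest lag of the scheme and $v^*_t=\max_{|s-t|\le2m}|v_s|$. For all arrays $x,v,w$ and all levels $M$,*
$$|G'(x)w|\le C_\lambda(1+\|x\|)\|w\|,\tag{A.3}$$
$$|G'(x+v)w-G'(x)w|\le C_\lambda\Big\{\|v\|\|w\|\Big(1+\frac{\sqrt n\,\delta(x)}M\Big)+\|x\|\,\|w\min(1,v^*)\|\Big\}.\tag{A.4}$$
*For $u\in L^2$, a finitely supported scalar sequence $z$ and $R\ge n^{1/4}$,*
$$\frac1R\sum_{r=1}^R|\langle u,Z(S^rz)\rangle|^2\le C_\lambda\|u\|^2\|z\|\{\delta_0(z)+n^{-1/8}\|z\|\}.\tag{A.5}$$

*Proof.* Parseval's identity gives $\|\Phi\|\le C_\lambda$, and it bounds the operators $\Phi'(x^a)$ and $Z$ by $C_\lambda$. This proves (A.3). It also gives
$$\|\Phi'(x^a+v^a)w^a-\Phi'(x^a)w^a\|\le C_\lambda\|w\min(1,v^*)\|.$$
Since $Z(z)=h_n*(\hat c\,\mathcal Fz)$, we have $\sup|Z(x^b)|\le C_\lambda\sqrt n\,\delta(x)$. Now change one factor of (A.1) at a time. Pair the increment of $\chi_M'$ with $Z(x^b)$, and use this supremum bound and the Lipschitz constant $C/M$. This yields (A.4).

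Passing to the adjoint, $\langle u,Z(S^rz)\rangle=\langle u',e^{ir\omega}\mathcal Fz\rangle$ with $\|u'\|\le C_\lambda\|u\|$. Put $q=|u'\mathcal Fz|$. The left side of (A.5) is at most
$$\iint q(\omega)q(\theta)\min\Big\{1,\frac{\pi}{R|\omega-\theta|}\Big\}.$$
Split the integral at $|\omega-\theta|=n^{-1/8}$ and apply the Cauchy–Schwarz inequality. ∎

We often use a special case of (A.4). Let $x=S^r\varepsilon'$ and $v=S^r(\Theta\varepsilon')$ for a matrix $\Theta$, or the same with $\varepsilon$ in place of $\varepsilon'$. Since $\max_t|v_t|\le C\sqrt n|\Theta|\delta$,
$$|G'(x+v)w-G'(x)w|\le C_\lambda\sqrt n|\Theta|\,\delta\,\|\varepsilon\|\|w\|.\tag{A.6}$$
In particular, write $u=\sqrt n|B-B_n|$ and $D(B)=D_\lambda(x(B),B)$. The mean value theorem gives
$$\begin{gathered}|D(B)-D(B_n)|\le C_\lambda u\,\delta\|\varepsilon\|^2,\\
\sqrt n\{\mathcal N_\lambda(B)-B_n\}=D(B)^{-1}\{T_\lambda(\varepsilon')+\rho\},\qquad|\rho|\le C_\lambda u^2\delta\|\varepsilon\|^2.\end{gathered}\tag{A.7}$$

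**Lemma 4.** *Under Condition 1, $E\sum_{M=1,2,4,\dots}|T_{\lambda,M}(\varepsilon)|^2/M^2\le C_\lambda$.*

*Proof.* We have $T_{ab}=\sum_tq_t(c*\varepsilon^b)_t$, where $q_t=h(t/n)\int\chi_M(\Phi)e^{it\omega}$ depends only on $\varepsilon^a$. By independence,
$$E(T_{ab}^2\mid\varepsilon^a)=\int|h_n*\chi_M(\Phi)|^2\,|\hat c|^2g_b.\tag{A.8}$$
Since $\chi_M(w)=0$ for $M\le|w|/2$, we have $\sum_M|\chi_M(w)|^2/M^2\le16/3$ for every $w$. The Cauchy–Schwarz inequality therefore gives
$$\sum_M|h_n*\chi_M(\Phi)|^2/M^2\le\tfrac{16}3\Big(\int|h_n|\Big)^2\le Cl .\qquad∎$$

We next show that some schemes are nearly efficient. Fix a large integer $L$, take the taper with $l=L$, and put $\bar h=\int_0^1h(s)\,ds$. For $a\ne b$ define the following.

- If $J_a<\infty$, let $\kappa^L_{ab}=\int_{\{g_b\le L\}}j_ag_b$, $\ \tau_{ab}=1_{\{g_b\le L\}}/\kappa^L_{ab}$ and $\alpha^L_{ab}=\int\tau_{ab}$.
- If $J_a=\infty$, let $\tau_{ab}=1/g_b$ and $\alpha_{ab}^L=0$, and set $\psi^a=0$.

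By Condition 3, $\tau_{ab}$ and $\tau_{ab}g_b$ are bounded. Let $z^{ab}$ be the stationary process obtained by filtering $\varepsilon^b$ with transfer function $\tau_{ab}$. For any $p\times p$ matrix $\Theta$, set
$$\Delta^L_{ab}=n^{-1/2}\sum_th(t/n)\psi^a_tz^{ab}_t,\qquad(\mathcal D_L\Theta)_{ab}=\bar h\,(\Theta_{ab}+\alpha^L_{ab}\Theta_{ba})\quad(a\ne b).$$
As $L\to\infty$, $\mathcal D_L$ tends to the map $(\mathcal D\Theta)_{ab}=\Theta_{ab}+\alpha_{ab}\Theta_{ba}$. These maps ignore the diagonal of $\Theta$. By Lemma 1(b), $\mathcal D$ is invertible on $\mathbb B$.

**Lemma 5.** *Assume Conditions 1–3. For every large $L$ and every $\eta>0$, there is a scheme with $l=L$ and some level $M$ such that, for all large $n$:*

*(a) $\|T(\varepsilon)-\Delta^L\|_2\le\eta$;*

*(b) $|G'_{M'}(\varepsilon)w-G'_\infty(\varepsilon)w|\le W\|w\|$ for all arrays $w$ and all $M'\ge M$, where $W$ is a random variable with $\|W\|_2\le\eta$;*

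*(c) $E\sup_{|\Theta|\le1}|G'_\infty(\varepsilon)(\Theta\varepsilon)-\mathcal D_L\Theta|\le\eta$.*

*Proof.* Fix $a\ne b$ and drop these indices. We choose $\phi$, then $M$, then $c$. Constants may depend on $L$, and $c$ will satisfy $\sup|\hat c|\le\sup\tau+1$.

Given $\eta'>0$, choose $\phi\in\mathcal C_0$ with
$$\|\phi-\psi_0\|_2\le\eta',\qquad\Big|\int m_\phi\tau g_b-1\Big|\le\eta'.$$
If $J_a<\infty$, this is possible by Lemma 1(a). If $J_a=\infty$, the integral equals $E\partial_0\phi$, and we use the definition of $J_a$.

We claim that, for all $n$,
$$E\|\Phi1_{\{|\Phi|>M\}}\|^2\le C\eta'^2+C_\phi/M^2.\tag{A.9}$$
If $J_a=\infty$, this follows from $E\|\Phi\|^2\le\eta'^2$. Otherwise let $\Psi=\mathcal F(1_{[1,n]}\psi)$ and $\gamma(s)=s\{1-\zeta(4|s|/M)\}$. Let $\Phi_1,\Psi_1$ be the real parts of $\Phi,\Psi$. By (3.2), at each frequency,
$$E\,\Psi_1\gamma(\Phi_1)=E\Big[\gamma'(\Phi_1)\,\frac1n\sum_{s,t=1}^n\cos(s\omega)\cos(t\omega)\,\partial_s\phi_t\Big]\le C_\phi P(|\Phi_1|>M/4).$$
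The integral of the right side is at most $C_\phi/M^2$. Since $\gamma(s)^2\le s\gamma(s)$, the quantity $Q=E\|\gamma(\Phi_1)\|^2$ satisfies $Q\le\eta'\sqrt Q+C_\phi/M^2$. The same holds for the imaginary part $\Phi_2$. On $\{|\Phi|>M\}$ we have $|\Phi|^2\le2\gamma(\Phi_1)^2+2\gamma(\Phi_2)^2$. This proves (A.9).

Next, by independence,
$$E\|Z(\varepsilon^b)1_{\{|\Phi|>M\}}\|^2\le C\int P(|\Phi|>M)\,\{(n^{-1}|h_n|^2)*g_b\}.\tag{A.10}$$
The kernels $n^{-1}|h_n|^2$ have mass at most one, so the functions in braces are uniformly integrable. Also $\int P(|\Phi|>M)\le\|\phi\|_2^2/M^2$. Hence (A.10) tends to zero as $M\to\infty$, uniformly in $n$ and $c$. By (A.1), the inequality in (b) holds with $W$ equal to the sum over pairs of
$$C_\phi\|Z(\varepsilon^b)1_{\{|\Phi|>M\}}\|+C\|\Phi1_{\{|\Phi|>M\}}\|.$$
So (b) follows for small $\eta'$ and large $M$.

Now let $\hat c$ run through even rational approximations to the Fejér means of $\tau$, so that $\hat c\to\tau$ boundedly and almost everywhere. With $q_t$ as in Lemma 4,
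$$T_{ab}-\Delta^L_{ab}=\sum_tq_t(c*\varepsilon^b-z)_t+\sum_t\{q_t-n^{-1/2}h(t/n)\psi_t\}z_t.$$
As in (A.8), the first sum has second moment at most $CM^2\int|\hat c-\tau|^2g_b$, which is small for suitable $c$. The process $z$ has bounded spectral density. So the second sum has second moment at most $CE\|\chi_M(\Phi)-\Psi\|^2$, where $\Psi=0$ if $J_a=\infty$. This is small by (A.9), and (a) follows.

Finally, the $L^1$ ergodic theorem and the independence of the centred sources give
$$G'_{\infty,ab}(\varepsilon)(\Theta\varepsilon)\to\bar h\Big\{\Theta_{ab}\int m_\phi\hat c\,g_b+\Theta_{ba}\,E\,\phi(\varepsilon^a)(c*\varepsilon^a)_0\Big\}.$$
The integral is close to $1$. The expectation is within $C\eta'$ of $E\psi_0(c*\varepsilon^a)_0$, which equals $\int\hat c$ if $J_a<\infty$ and $0$ otherwise. This proves (c). ∎

**Lemma 6.** *Assume Conditions 1–3. As $n\to\infty$, the covariance of $\Delta^L$ tends to a limit $\mathcal V_L$, and $\mathcal D_L^{-1}\mathcal V_L\mathcal D_L^{-\top}\to\mathcal I^{-1}$ as $L\to\infty$. For $U\in\mathbb B$, every weak limit point of $X_n=\langle U,\Delta^L\rangle$ is centred normal, with variance at most $\langle U,\mathcal V_LU\rangle$.*

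*Proof.* Suppose $J_a<\infty$, since otherwise $\Delta^L_{ab}=0$. The product $\psi^a_tz^{ab}_t$ has spectral density $j_a*(\tau_{ab}^2g_b)$. This is continuous, being the convolution of an integrable and a bounded function. With $h_2=\int_0^1h^2$, we get $E(\Delta^L_{ab})^2\to h_2/\kappa^L_{ab}$. If also $J_b<\infty$, Lemma 1(a) gives $E\Delta^L_{ab}\Delta^L_{ba}\to h_2\int\tau_{ab}\tau_{ba}$. All other covariances vanish, because some source enters through a single centred factor.

As $L\to\infty$, each block of $\mathcal V_L$ thus tends to the matrix with diagonal $(\alpha_{ab},\alpha_{ba})$ and off-diagonal entry $\alpha_{ab}\alpha_{ba}$. Multiplication by $\mathcal D^{-1}$ and its transpose gives (3.3).

Write $X_n=n^{-1/2}\sum_{a,t}\psi^a_tw^a_t$, where $w^a_t=h(t/n)\sum_{b\ne a}U_{ab}z^{ab}_t$ if $J_a<\infty$, and $w^a=0$ otherwise. The sequence $w^a$ depends only on sources other than $\varepsilon^a$. Take the scheme of Lemma 5 and put $V_n=\langle U,T(\varepsilon)\rangle$. Let $F$ be bounded with two bounded derivatives. Applying (3.2) conditionally on the other sources gives
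$$EX_nF(V_n)=E\big[F'(V_n)\langle U,G'(\varepsilon)w\rangle\big].$$
By the ergodic theorem, $\langle U,G'_\infty(\varepsilon)w\rangle$ converges in $L^1$ to a constant $s_\eta$. By Lemma 5(a,b), any limit point $X$ therefore satisfies
$$|EXF(X)-s_\eta EF'(X)|\le C_F\,\eta\,(1+|s_\eta|).$$
The choice $F=\tanh$ shows that $s_\eta$ stays bounded as $\eta\to0$. So $EXF(X)=sEF'(X)$ for some $s$ and all $F$, which characterizes a centred normal law. The variance bound is Fatou's lemma. ∎

The last lemma justifies the selection. It uses no ergodicity.

**Lemma 7.** *Let $S^r$, $r\in\mathbb Z^p$, be a measure-preserving action, and put $\mathcal A_Rf=R^{-p}\sum_{r\in\{1,\dots,R\}^p}f\circ S^r$. For each $n$, let $f_1,\dots,f_{\bar\lambda}$ be random variables in $[0,1]$. Let $K$ be a random variable with $0<K\le\log(2+\log n)$, such that $K\to\infty$ in probability and*
$$\max_{r\in[1,\sqrt n]^p}E|K\circ S^r-K|\to0 .$$
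*Draw $R$ independently as in Step 3, and let $\pi_\lambda\propto\exp(K\mathcal A_Rf_\lambda-\lambda)$ be probabilities on $\{1,\dots,\bar\lambda\}$. Then, for every fixed $\lambda_0$,*
$$E\sum_\lambda\pi_\lambda f_\lambda\ \ge\ Ef_{\lambda_0}-o(1).$$

*Proof.* Let $d=\lceil(\log n)^{1/4}\rceil$ and $R'=2^{-d}R$. For $r\in\{1,\dots,R'\}^p$ we have $|\mathcal A_Rf_\lambda\circ S^r-\mathcal A_Rf_\lambda|\le p2^{-d}$. Changing all log-weights by at most $s$ changes a probability vector by at most $2s$ in $\ell^1$. Hence $E\sum_\lambda|\pi_\lambda\circ S^r-\pi_\lambda|\to0$, uniformly in $R$ and in these $r$. Apply $S^r$ inside the expectation and average over $r$. This gives
$$E\sum_\lambda\pi_\lambda f_\lambda=E\sum_\lambda\pi_\lambda\mathcal A_{R'}f_\lambda+o(1).$$

In the spectral representation of the action, $\mathcal A_R$ is multiplication by a function $a_R(\theta)$ on $(-\pi,\pi]^p$. It satisfies $|a_R-1|\le CR|\theta|$ and $|a_R|\le C/(R|\theta|)$. Consequently
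$$\sum_{\nu\ge0}\|\mathcal A_{2^{\nu+1}}f-\mathcal A_{2^\nu}f\|_2^2\le C\|f\|_2^2.$$
The number of possible values of $R$ is of order $\log n$. So the average over $R$ of $\|\mathcal A_Rf_\lambda-\mathcal A_{R'}f_\lambda\|_2$ is at most $Cd/\sqrt{\log n}$. Since $\bar\lambda d/\sqrt{\log n}\to0$, we may replace $R'$ by $R$ above.

Finally, $\pi$ maximizes $\sum_\lambda\pi_\lambda(K\mathcal A_Rf_\lambda-\lambda-\log\pi_\lambda)$ over probability vectors. Also $\sum_\lambda\pi_\lambda(\lambda+\log\pi_\lambda)\ge0$, because $\sum_\lambda e^{-\lambda}<1$. Comparison with the point mass at $\lambda_0$ gives
$$\sum_\lambda\pi_\lambda\mathcal A_Rf_\lambda\ge\mathcal A_Rf_{\lambda_0}-\min(1,\lambda_0/K).$$
Take expectations. ∎

**Proof of Theorem 1.** We prove more, namely that $\tilde B-B_n=O_P(n^{-1/2})$ under every $P_{n,U}$. Write $K=K(Y)$.

*Consistency.* Lemma 4 gives $\Pi(\varepsilon)=O_P(1)$, and (A.3) then gives $\Pi(\varepsilon')=O_P(1)$. So $B_n$ is feasible in Step 1 with probability tending to one. Each sample covariance in $\Gamma(Q\varepsilon)$ is Lipschitz in the matrix $Q$, with constant $C_\lambda\|\varepsilon\|$. By the ergodic theorem, $\Gamma(x(B))$ therefore converges uniformly on $\Omega$ to a continuous limit. The limit vanishes exactly when the component processes of $Q\varepsilon$, with $Q=(I-B)A$, are pairwise independent.

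Suppose that they are, and rescale all variances to one. Then $Q$ is orthogonal. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable present in both is normal (Kagan, Linnik and Rao, 1973). Apply it to the variables $\sum_tv_t\varepsilon^a_t$, $1\le a\le p$, for arbitrary finitely supported $v$. It shows that the column of $Q$ belonging to a non-Gaussian source has one nonzero entry. By orthogonality, that entry is alone in its row.

Moreover, $Q\operatorname{diag}(E\varepsilon^a_r\varepsilon^a_0)Q^\top$ is diagonal for every $r$. So each row of $Q$ is supported on sources with a common autocorrelation function. By Condition 2, the remaining rows also have one nonzero entry, and $B=B_0$. Hence $\check B\to B_0$ in probability.

*A preliminary rate.* We show that $u=\sqrt n|\check B-B_n|\le K^3$ with probability tending to one. Write $x(\check B)=(I+\Theta)\varepsilon$, so that $\Theta\to0$ in probability. Consider the event $u>K^3$. Once $K$ is large, invertibility of $\mathcal L$ and $\mathcal D$ gives $\sqrt n|\Theta|\le Cu$ and $\sqrt n|\mathcal D\Theta|\ge2c_0u$, for a constant $c_0>0$.

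Let $M'$ be the power of two in $[u/K^2,2u/K^2)$. It exceeds $K$. Fix a scheme $\lambda$ from Lemma 5 with $L$ large and $\eta$ small. By parts (b) and (c), outside an event of arbitrarily small limiting probability,
$$\sqrt n\,|G'_{M'}(\varepsilon)(\Theta\varepsilon)|\ge c_0u .$$
By (A.4),
$$\big|T_{M'}(x(\check B))-T_{M'}(\varepsilon)-\sqrt n\,G'_{M'}(\varepsilon)(\Theta\varepsilon)\big|\le u\,O_P(1)\big\{|\Theta|+K^2\delta+\|\varepsilon\min(1,|\Theta|\varepsilon^*)\|\big\}.$$
The first two terms in braces are $o_P(1)$. So is the third, because $E|\varepsilon_0|^2\min(1,s\varepsilon^*_0)^2\to0$ as $s\to0$.

On the other hand, feasibility of $\check B$ and $\Pi(\varepsilon)=O_P(1)$ give
$$|T_{M'}(x(\check B))|+|T_{M'}(\varepsilon)|\le2^\lambda M'\{K+O_P(1)\}=u\,O_P(1/K).$$
Together these inequalities say that $c_0\le o_P(1)$. This proves the claim.

*The exact rate.* By (A.2) and (A.7), $D_\lambda(x(\check B),\check B)=D_\lambda(\varepsilon',B_n)+o_P(1)$ for each fixed $\lambda$. By (A.3), (A.6) and Lemma 5, a suitable scheme makes this matrix close to $\mathcal D\mathcal L$ with probability as near to one as we like. That scheme occurs at arbitrarily large indices. Hence the index chosen in Step 2 is bounded in probability. For each fixed index we have $T_\lambda(\varepsilon')=O_P(1)$, and $\rho=o_P(1)$ in (A.7). The inverse Jacobian at the chosen index has norm at most that index. So (A.7) gives $\sqrt n(\tilde B-B_n)=O_P(1)$. ∎

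**Proof of Theorem 2.** Define the unobservable quantities
$$f^*_\lambda=f_\lambda(\varepsilon',B_n),\qquad K^*=K(\varepsilon'),\qquad\pi^*_\lambda\propto\exp(K^*\mathcal A_Rf^*_\lambda-\lambda).$$
Here $S^r$ acts on the doubly infinite error sequences, and it preserves their law by Condition 1. The merit reads only times within $O(\bar\lambda)$ of $[1,n]$. So for $r\in[1,\sqrt n]^p$ it makes no difference whether we shift the sequences or the arrays.

*The observed merits are close to the ideal ones.* By the preceding proof, $x(\tilde B)=(I+\Theta)\varepsilon'$ with $\sqrt n|\Theta|=O_P(1)$. The $O_P(1)$ factors below are uniform in $\lambda$ and $r$. By (A.3) and (A.6),
$$|D_\lambda(S^rx(\tilde B),\tilde B)-D_\lambda(S^r\varepsilon',B_n)|\le C_\lambda\delta\,O_P(1),$$
$$\big|T_\lambda(S^rx(\tilde B))-T_\lambda(S^r\varepsilon')-G'_\lambda(S^r\varepsilon')\{S^r(\sqrt n\,\Theta\varepsilon')\}\big|\le C_\lambda\delta\,O_P(1).$$

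The linear term need not be small for each $r$, but it is small on average. By (A.1), its $(a,b)$ entry is a sum of two terms $\langle u,Z(S^{r_b}z)\rangle$. In each, $u$ depends on $r$ only through $r_a$, and $\|u\|\le C_\lambda O_P(1)$. The sequence $z$ does not depend on $r$ and is a linear combination of the sources with coefficients $O_P(1)$. Averaging over $r_b$ and using (A.5) bounds the mean modulus of the linear term by $C_\lambda\delta^{1/2}O_P(1)$.

The merit (3.1) is Lipschitz in $(D,T)$ with constant $C\lambda^3$. By (A.2) we conclude that
$$K^*\max_{\lambda\le2K^*}|\hat m_\lambda-\mathcal A_Rf^*_\lambda|\to0\quad\text{in probability.}$$
Lemma 2 and $\delta(\cdot)\ge1/\log n$ give
$$|K(x)-K(x')|\le C\log n\,\|x-x'\|.\tag{A.11}$$
So $K(x(\tilde B))-K^*\to0$ in probability. Both $\pi^*$ and the distribution used in Step 4 give mass $O_P(e^{-K^*})$ to $\{\lambda>2K^*\}$. Their $\ell^1$ distance therefore tends to zero in probability.

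*The ideal merit controls the error.* If $f^*_\lambda>0$, then $|D^{-1}|+|T|\le2\lambda$ at $(\varepsilon',B_n)$. By (A.7), uniformly over such $\lambda\le2K^*$,
$$\sqrt n\{\mathcal N_\lambda(\tilde B)-B_n\}=D^{-1}T+o_P(1).$$
It follows that
$$E_{n,U}\exp\{-n(\hat B-B_n)_k^2\}\ge E\sum_\lambda\pi^*_\lambda f^*_\lambda-o(1).$$
A shift by at most $\sqrt n$ changes each observed series, up to translation, at $O(\sqrt n)$ times. By (A.11), $E|K^*\circ S^r-K^*|\le Cn^{-1/4}\log n$. So Lemma 7 applies, and the right side is at least $Ef^*_{\lambda_0}-o(1)$ for every fixed $\lambda_0$.

*Some scheme has nearly the required merit.* Take a scheme from Lemma 5. By (A.6),
$$T(\varepsilon')=T(\varepsilon)+G'(\varepsilon)\{\sqrt n(\Lambda_n-I)\varepsilon\}+o_P(1).$$
The middle term is $O(\eta)$ in $L^1$, because $\mathcal D_L$ annihilates diagonal matrices. Thus, for small $\eta$, the pair $(D,T)$ at $(\varepsilon',B_n)$ is close in probability to $(\mathcal D_L\mathcal L,\Delta^L)$. Choose an index $\lambda_0$ of this scheme so large that the cutoff in (3.1) equals one with high probability. Then $\limsup_n$ of the difference, in absolute value, between $Ef^*_{\lambda_0}$ and
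$$E\exp\{-(\mathcal L^{-1}\mathcal D_L^{-1}\Delta^L)_k^2\}$$
is as small as we like. By Lemma 6, the last expectation has lower limit at least $(1+2\sigma_L^2)^{-1/2}$, where $\sigma_L^2\to\Sigma_{kk}$ as $L\to\infty$. ∎

**Proof of Theorem 3.** Condition 4 implies Condition 3, so the preceding results apply.

(a) The processes $\psi^a_t\varepsilon^b_t$ and $\psi^a_tz^{ab}_t$ have cross-spectral density $j_a*(\tau_{ab}g_b)$. It is continuous and equals one at the origin, so $E\Delta_{n,ab}\Delta^L_{ab}\to\bar h$. By Condition 4,
$$E(\Delta^L_{ab}-\Delta_{n,ab}/\kappa_{ab})^2\to\frac{h_2}{\kappa^L_{ab}}-\frac{2\bar h}{\kappa_{ab}}+\frac1{\kappa_{ab}},$$
and the limit tends to zero as $L\to\infty$.

Fix $U$. Put $X_n=\langle U,\Delta_n\rangle$, $\iota=\langle U,\mathcal IU\rangle$ and $x^{(s)}=\exp(sU/\sqrt n)\varepsilon$. Let
$$V(x)=\sum_{a\ne b}U_{ab}\kappa_{ab}T_{ab}(x),$$
using schemes from Lemma 5 with $L\to\infty$ and $\eta\to0$ sufficiently slowly in $n$. Lemma 5 and (A.6) give
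$$\sup_{0\le s\le1}|V(x^{(s)})-X_n-s\iota|\to0\quad\text{in probability.}\tag{A.12}$$

Let $F$ be a compactly supported $C^1$ function of the array, with $|F|\le1$, and let $\zeta_N(v)=\zeta(|v|/N)$. Put
$$\Xi_s=F(x^{(s)})\,\zeta_N(V(x^{(s)}))\exp\{-sV(x^{(s)})+s^2\iota/2\}.$$
Differentiating $x^{(s)}$ in $s$ amounts to moving $\varepsilon$ in the direction $U\varepsilon/\sqrt n$. The $a$th component of this direction does not involve $\varepsilon^a$. So (3.2), applied conditionally on the other sources, gives
$$\frac d{ds}E\,\Xi_s=E\big[\Xi_s\{X_n-V(x^{(s)})+s\iota\}\big].$$
The integrand is bounded by $C_N(1+|X_n|)$, and $X_n$ is bounded in $L^2$. By (A.12), $E\,\Xi_1-E\,\Xi_0\to0$ uniformly in $F$. Regarding $V$ as a function of $A^{-1}Y$, we obtain for each $N$
$$\big\|\zeta_N(V)e^{-V+\iota/2}P_{n,U}-\zeta_N(V)P_{n,0}\big\|_{TV}\to0.\tag{A.13}$$
Under $P_{n,0}$, $V=X_n+o_P(1)$ is tight. Since $N$ is arbitrary, (A.13) gives the expansion of the log-likelihood ratio.

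Let $\Delta$ be a weak limit point of $\Delta_n$ and $X=\langle U,\Delta\rangle$. Comparing total masses in (A.13) and using (A.12) gives
$$E\,\zeta_N(X+\iota)e^{-X-\iota/2}=E\,\zeta_N(X).$$
Letting $N\to\infty$ gives $Ee^{-\langle U,\Delta\rangle}=e^{\langle U,\mathcal IU\rangle/2}$ for every $U$. Hence $\Delta\sim N(0,\mathcal I)$.

(b) We use the uniqueness argument of Blyth (1951) and Hájek (1972). Fix $k$ and write $(\mathcal L^{-1}U)_k=\langle v,U\rangle$ with $v\in\mathbb B$. Let $\sigma^2=\Sigma_{kk}>0$. Consider a weak limit point $(V,X)$, in $[-\infty,\infty]\times\mathbb R$, of
$$\big(\sqrt n(\hat B-B_0)_k,\ \langle v,\mathcal I^{-1}\Delta_n\rangle\big)$$
under $P_{n,0}$. Take $U=\theta\,\mathcal I^{-1}v/\sigma^2$. By (a) and Le Cam's third lemma, the limit law of the first coordinate under $P_{n,U}$ is obtained by tilting with $\exp\{(\theta X-\theta^2/2)/\sigma^2\}$. Under the tilted law $X\sim N(\theta,\sigma^2)$, and the conditional law of $V$ given $X$ is unchanged. Theorem 2 gives
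$$E_\theta e^{-(V-\theta)^2}\ge(1+2\sigma^2)^{-1/2}\qquad\text{for every }\theta.$$

Average over $\theta\sim N(0,s^2)$. With $b=s^2/(s^2+\sigma^2)$, the posterior is $N(bX,b\sigma^2)$. The average of the left side equals
$$(1+2b\sigma^2)^{-1/2}\,E\exp\Big\{-\frac{(V-bX)^2}{1+2b\sigma^2}\Big\}.$$
Since $b=1-O(s^{-2})$,
$$E\Big[1-\exp\Big\{-\frac{(V-bX)^2}{1+2b\sigma^2}\Big\}\Big]=O(s^{-2}).$$
Multiply by $s$ and let $s\to\infty$. The marginal density of $X$, multiplied by $s$, tends pointwise to $(2\pi)^{-1/2}$. Fatou's lemma shows that $V=X$ almost surely. This holds for every limit point and every $k$, which proves (b). ∎
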